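\documentclass[runningheads,a4paper,fleqn]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\ntcc}{\textsf{ntcc}}
\newcommand{\tccp}{\textsf{tccp}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\tell}[1]{\kw{tell}(#1)}
\newcommand{\when}[2]{\kw{when}\;#1\;\kw{do}\;#2}
\newcommand{\nxt}[1]{\kw{next}\;#1}
\newcommand{\unl}[2]{\kw{unless}\;#1\;\kw{next}\;#2}
\newcommand{\loc}[1]{(\kw{local}\;#1)\,}
\newcommand{\up}{{\uparrow}}
\newcommand{\ex}{\mathit{ex}}
\newcommand{\sig}[1]{\mathit{#1}}
\newcommand{\Feps}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}

\title{Which LTL Formulas with Constraints Can Be Verified for the Full \ntcc{} Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LTL Verification for the Full \ntcc{} Calculus}
\institute{}

\begin{document}
\maketitle

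\begin{abstract}
This paper studies the exact verification of temporal properties for the
timed concurrent constraint calculus \ntcc, with no restriction on
non-determinism, local variables or negative tests. Properties are
hiding-free LTL formulas whose atoms are constraints of a decidable
first-order theory without one-element models.

For a fixed formula with jointly consistent atoms, and processes that run
without input, we prove that verification is decidable if and only if the
formula is a safety property. Every other such formula gives a
$\Pi^0_1$-complete problem. Every such safety formula that is not
determined by a prefix of fixed length gives an $\Feps$-complete problem,
provided that entailment is primitive recursive. The upper bounds also hold
under arbitrary inputs, and so do the lower bounds for upward closed
formulas. Output, input-output and strongest-postcondition equivalence are
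all undecidable.

For the language \tccp, whose store is monotonic, we show that all
hiding-free formulas are decidable on programs that pass no local variable
to a recursive call.
\end{abstract}

\section{Introduction}

In concurrent constraint programming \cite{Saraswat93}, agents cooperate by
adding constraints to a common store and by asking what that store entails.
The timed languages of this family have a discrete clock and can react to
missing information. Two non-deterministic ones have become standard:
\tccp{} \cite{BGM00}, where the store survives from one instant to the
next, and \ntcc{} \cite{NPV02a}, where it is emptied at every tick. In
both, a finite program can create unboundedly many agents and local
variables.

The basic verification question for these languages is whether all the
behaviors of a program satisfy an LTL formula whose atoms are constraints.
The model checker of \cite{FV06} examines a finite part of the behavior.
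Comini, Titolo and Villanueva \cite{CTV13,CTV14} do without a model: they
turn one step of the program into a formula and check an implication with a
tableau. Their method applies to every \tccp{} program. However, it can
raise false alarms and, as they point out, it can accept an eventuality
that the program does not satisfy. They compare it with the exact procedure
of Valencia \cite{Val05}, which handles infinite-state \ntcc{} processes
only when they are \emph{locally independent}, i.e., when no negative test
and no proper choice inspects a local variable. The comparison leaves a
question: for which properties is exact verification possible once this
restriction is dropped?

In this work, we answer the question for the whole of \ntcc. We work over
any decidable first-order constraint system without one-element models and,
like \cite{CTV13}, with specifications that contain no hiding. Fix a
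formula with jointly consistent atoms, and let processes run without input.
Then \emph{verification is decidable exactly when the formula is a safety
property}. For every other formula the correct processes are not even
recursively enumerable, so no sound and effective proof method is complete.
For safety formulas the problem is $\Feps$-complete, unless the formula
inspects only a prefix of fixed length (the upper bound assumes primitive
recursive entailment). The decision procedure also works under arbitrary
inputs. We further show that three standard equivalences of \ntcc{} are
undecidable.

Both bounds come from the fact that telling a constraint twice is the same
as telling it once. An agent can therefore be duplicated without anybody
noticing, and we show that duplication is a well-quasi-order. For the same
reason, no agent can make sure that it talks to a single partner. We show
that a process can nevertheless store an unbounded tree and read it back,
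with loss as the only possible error. This construction sends
infinitely many messages over the same variables, which a monotonic store
does not allow. Indeed, we prove that all hiding-free formulas, including
eventualities, are decidable for the \tccp{} programs that pass no local
variable to a recursive call.

\section{The operational semantics of \ntcc}\label{sec:sem}

As in \cite{NPV02a}, a \emph{constraint system} is a consistent and
decidable first-order theory $\Delta$ with equality. Constraints are
first-order formulas, and $c\vdash d$ means $\Delta\models c\to d$. We fix
$\Delta$ throughout and assume that all its models have at least two
elements. Finite domains, Presburger arithmetic and Herbrand terms are
examples.

Processes are given by the grammar
\begin{align*}
P ::={}& \tell{c}\mid \textstyle\sum_{i\in I}\when{c_i}{P_i}\mid P\parallel P
   \mid \loc{x}P\\
  &\mid \nxt{P}\mid \unl{c}{P}\mid {\star}P\mid {!}P
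\end{align*}
with $I$ finite. The process ${!}P$ starts a copy of $P$ at every instant,
and ${\star}P$ starts one copy after an arbitrary finite delay. We omit
guards that are $\mathit{true}$ and write $\prod$ for finite parallel
compositions.

We represent configurations as unordered trees. A \emph{forest} is a finite
multiset of \emph{items}. An item is a process $P$, a told constraint
$[c]$, or a \emph{scope} $x\langle F\rangle$ with $F$ a forest. The first
two kinds are \emph{leaves}. A comma denotes multiset union, and $C[H]$
denotes a forest in which the items of $H$ occur as siblings at some depth.

An occurrence of $x$ refers to the nearest enclosing scope labeled $x$, and
is \emph{global} if there is none. Give each scope a fresh name, which no
input can mention, and rename the occurrences that refer to it. The
\emph{store} of the forest is the conjunction of its renamed told
constraints. Under an input $c$, a constraint $g$ \emph{holds} at a leaf,
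or at the root, if $c$ and the store together entail $g$, renamed in the
same way. We call such a check a \emph{test}.

An \emph{internal step} rewrites one leaf as follows.
\[
\begin{array}{l@{\qquad}l}
\tell{c}\ \leadsto\ [c] &
  \sum_i\when{c_i}{P_i}\ \leadsto\ P_j\quad\text{if $c_j$ holds}\\[2pt]
P\parallel Q\ \leadsto\ P,\,Q &
  \unl{c}{P}\ \leadsto\ \emptyset\quad\text{if $c$ holds}\\[2pt]
\loc{x}P\ \leadsto\ x\langle P\rangle &
  {\star}P\ \leadsto\ P\quad\text{(start)}\\[2pt]
{!}P\ \leadsto\ P,\,\nxt{{!}P} &
  {\star}P\ \leadsto\ \nxt{{\star}P}\quad\text{(postpone)}
\end{array}
\]
A \emph{time unit} receives an input and performs internal steps until the
forest is \emph{quiescent}, i.e., until no step applies. This always
happens, since every step decreases the total size of the leaves that are
not of the form $[c]$ or $\nxt{P}$. Then the told constraints and the
remaining sums are deleted, and the leaves $\nxt{P}$ and $\unl{c}{P}$
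become $P$. A \emph{run} is a sequence of time units. An infinite run is
\emph{fair} if no occurrence of ${\star}P$ is postponed forever. Every
finite run extends to a fair one, with input $\mathit{true}$ from then on.

This is the semantics of \cite{NPV02a}, written with fresh names in place
of local stores. What a forest shows to its surroundings is its
\emph{export}:
\[
\ex(P)=\mathit{true},\quad \ex([c])=c,\quad
\ex(x\langle F\rangle)=\exists x\,\ex(F),\quad
\ex(F)=\textstyle\bigwedge_{T\in F}\ex(T).
\]
The \emph{output} of a time unit is the conjunction of its input and the
export of its quiescent forest. Internal steps can only strengthen exports.

\begin{lemma}[locality]\label{lem:local}
If $\ex(H')\vdash\ex(H)$, then every test outside $H$ has the same outcome
in $C[H,H']$ and in $C[H']$.
\end{lemma}
\begin{proof}
Write the store of $C[H,H']$ as $s\wedge s_H$, where $s_H$ comes from the
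leaves of $H$. The names of the scopes inside $H$ occur only in $s_H$, so
we can quantify them existentially without affecting a test outside $H$.
This turns $s_H$ into $\ex(H)$. In the same way, $s$ entails $\ex(H')$.
Since $H$ and $H'$ are siblings, their free variables are renamed alike.
Hence $s$ already entails $\ex(H)$. \qed
\end{proof}

Fix a process $P$. Let $\Lambda$ consist of its bound variables, its
subterms, the leaves $[c]$ for its tells, and the leaves $\nxt{Q}$ for its
subterms $Q$ of the form ${!}R$ or ${\star}R$. The \emph{depth} of a forest
is its nesting of scopes, where the $\kw{local}$ operators inside a leaf
count as scopes. Let $\FF$ be the set of forests over $\Lambda$ whose depth
is at most that of $P$. It contains $P$ and is closed under steps and time
units. If conjunctions are read as sets, the exports of the forests in
$\FF$, and hence of their subforests, form a \emph{finite} set $E$.

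A \emph{signal} $s$ is a constraint $x_s=y_s$ on two variables reserved for
it, and $\loc{s}$ binds both. We write $\up s$ for $\nxt{\tell{s}}$.
Suppose that the rest of the store is consistent and does not mention these
variables. Since models have two elements, $s$ then holds exactly when it
has been told.

\begin{example}\label{ex:jobs}
Let $a$ be a global signal, and consider
\[
J=\loc{s,t}\bigl(\,{!}{\star}(\tell{s}+\tell{t})\ \parallel\
{!}\,\unl{s\wedge t}{\tell{a}}\,\bigr).
\]
At each instant a job is created, which eventually answers on $s$ or on
$t$. The signal $a$ is told after every instant in which one of the two
answers is missing. This process is not locally independent. Two jobs can
produce $s\wedge t$ and one job cannot, so identical items cannot be
merged.
\end{example}

\section{Linear temporal logic with constraints}\label{sec:logic}

We use the formulas that \cite{CTV13} allows as specifications.

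\begin{definition}
Formulas are given by
$\phi::=c\mid\neg\phi\mid\phi\wedge\phi\mid\bigcirc\phi\mid
\phi\,\mathcal{U}\,\phi$, where $c$ is a constraint. The \emph{valuation}
of a constraint $d$ is the set of atoms of $\phi$ that $d$ entails. We
write $\Sigma$ for the finite set of valuations, and
$L(\phi)\subseteq\Sigma^\omega$ for the set of words that satisfy $\phi$ in
the usual sense of LTL.
\end{definition}

The operators $\Diamond$ and $\Box$ are the usual abbreviations. A set $v$
of atoms is in $\Sigma$ exactly when it is the valuation of $\bigwedge v$,
so $\Sigma$ is computable. The \emph{trace} of a run is the sequence of the
valuations of its outputs.

\begin{definition}
A finite word is \emph{bad} if it has no extension in $L(\phi)$. The
formula $\phi$ is a \emph{safety} formula if every word outside $L(\phi)$
has a bad prefix. It is \emph{bounded} if membership in $L(\phi)$ depends
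only on a prefix of fixed length. It is \emph{upward closed} if $L(\phi)$
is closed under enlarging valuations.
\end{definition}

Bounded formulas are safety formulas. For a signal $a$, the formula
$\Box a$ is an unbounded safety formula and $\Diamond a$ is not a safety
formula. Both are upward closed.

We consider two modes of execution. In the \emph{closed} mode every input
is $\mathit{true}$, and in the \emph{open} mode inputs are arbitrary. We
write $F\xrightarrow{v}F'$ if some time unit allowed by the mode leads from
$F$ to $F'$ and its output has valuation $v$.

\begin{lemma}\label{lem:eff}
In both modes, a forest has finitely many sequences of steps that form a
time unit. They can be computed together with their possible valuations,
primitive recursively if entailment is primitive recursive.
\end{lemma}
\begin{proof}
Ignoring the side conditions, there are finitely many sequences of steps.
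For one of them to be a time unit with valuation $v$ under input $c$,
finitely many tests $c\wedge s\vdash g$ must succeed and finitely many must
fail. This settles the closed mode. In the open mode, rewrite each test as
$c\vdash\forall\vec y\,(s\to g)$, where $\vec y$ are the fresh names. A
suitable $c$ exists if and only if the conjunction of the formulas that
must be entailed entails none of those that must not. \qed
\end{proof}

\section{Verification of temporal properties}\label{sec:main}

We write $P\models_0\phi$ if the traces of all fair closed runs of $P$ are
in $L(\phi)$, and $P\models\phi$ if the same holds for all fair open runs.
The first relation concerns the default output behavior of $P$. The second
concerns its strongest postcondition and is the one studied in
\cite{NPV02a,Val05}.

The class $\Feps$ is the fast-growing complexity class of index
$\varepsilon_0$ \cite{Sch16}. We can now state the main result.

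\begin{theorem}\label{th:main}
Let $P$ range over all \ntcc{} processes.
\begin{enumerate}
\item For safety formulas $\phi$, both $P\models_0\phi$ and $P\models\phi$
are decidable, uniformly in $P$ and $\phi$. If entailment is primitive
recursive, both problems are in $\Feps$, and they are primitive recursive
for each bounded $\phi$.
\item For arbitrary formulas, both problems are in $\Pi^0_1$.
\item Fix a formula $\phi$ whose atoms have a consistent conjunction. The
set $\{P\mid P\models_0\phi\}$ is $\Feps$-hard if $\phi$ is an unbounded
safety formula, and $\Pi^0_1$-hard if $\phi$ is not a safety formula. If
$\phi$ is also upward closed, the same holds for $\{P\mid P\models\phi\}$.
\end{enumerate}
\end{theorem}

Items 1 and 2 are proved in Section~\ref{sec:dec}, and item 3 in
Section~\ref{sec:low}. In particular, $P\models\Diamond a$ is undecidable.
The problem $P\models\Box a$ is decidable, but no algorithm for it can be
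proved total in Peano arithmetic, whose provably total functions lie below
level $\varepsilon_0$ (see \cite{Sch16}).

\begin{example}
The process of Example~\ref{ex:jobs} satisfies $J\models_0\Box\Diamond a$.
An instant with $s\wedge t$ uses up at least two jobs and creates only one,
so such instants cannot follow each other forever. On the other hand, $J$
violates $\Box(a\vee\bigcirc a\vee\dots\vee\bigcirc^k a)$ for every $k$,
since it can first accumulate as many jobs as it needs.
\end{example}

\section{A decision procedure for safety formulas}\label{sec:dec}

In this section we fix $P$, $\phi$ and one of the two modes. All forests
belong to $\FF$. We first study the effect of duplicating an item. Then we
present the algorithm and bound its running time.

\subsection{Basic properties of duplication}

Adding an arbitrary item to a forest can destroy behaviors, because its
tells may disable an $\kw{unless}$. The usual embedding of trees is
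therefore not a simulation, and we use a finer order.

\begin{definition}
We write $F\preceq G$ if $G$ results from $F$ by finitely many
\emph{duplications}, each of which replaces $C[T]$ by $C[T,T]$ for an item
$T$. For items, $T\preceq T'$ means that they are the same leaf, or that
$T=x\langle F\rangle$ and $T'=x\langle G\rangle$ with $F\preceq G$.
\end{definition}

Since duplication increases the size, $\preceq$ is a well-founded partial
order.

\begin{lemma}\label{lem:char}
$F\preceq G$ if and only if
\begin{enumerate}
\item[(a)] there is an injection $f$ from the items of $F$ to the items of
$G$ such that $T\preceq f(T)$ for all $T$, and
\item[(b)] every item of $G$ is above some item of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both conditions hold when $G=F$, and a duplication in $G$ preserves them.
Conversely, for each item of $G$ outside the range of $f$, duplicate an
item of $F$ below it. The items are now in bijection with those of $G$, and
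duplications inside them produce $G$. \qed
\end{proof}

A finite run is \emph{complete} if it starts every leaf ${\star}Q$ of its
first forest. An infinite run is fair if and only if it can be cut into
non-empty complete runs.

\begin{lemma}[imitation]\label{lem:copy}
Let $F\preceq G$. For every finite run from $F$ to $F'$ there is a run from
$G$ to some $G'\succeq F'$ with the same inputs and the same trace. It is
complete if the first run is.
\end{lemma}
\begin{proof}
It suffices to consider $F=C[T]$ and $G=C[T,T]$. At each point of the given
run, the forest has the form $C'[H]$, where $H$ descends from $T$. We match
it with $C'[H,H]$. By Lemma~\ref{lem:local}, every test in $C'[H,H]$ has the
same outcome as the corresponding test in $C'[H]$. A step in $C'$ is
repeated as it is. A step in $H$ is enabled in both copies, and we perform
it in one and then in the other. It remains enabled in the second copy
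because the store only grows. Equal outcomes of the tests also give
quiescence at the same points and equal valuations. Finally, both copies
start their $\star$-leaves when $H$ does. \qed
\end{proof}

The converse fails, as Example~\ref{ex:jobs} shows. However, a single time
unit needs only boundedly many copies. The \emph{width} of a forest is the
largest number of siblings in it, and its \emph{multiplicity} is the
largest number of identical siblings. There are finitely many forests of
multiplicity at most $m$ in $\FF$.

\begin{definition}
Let $n\geq1$. Two leaves are $\approx_n$-equivalent if they are equal. Two
scopes are equivalent if they have the same variable and equivalent
contents. Two forests are equivalent if, for each class of items, they have
the same number of items in the class or both have at least $n$.
\end{definition}

The relation $\approx_n$ is preserved by contexts and has a finite number
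$N_n$ of classes on $\FF$. If $H_1,\dots,H_n$ are all equivalent to $H$,
then each class of items that occurs in $H$ occurs in every $H_i$.
Therefore
\begin{equation}\label{eq:absorb}
C[H_1,\dots,H_n,H]\approx_n C[H_1,\dots,H_n].
\end{equation}

\begin{lemma}\label{lem:sat}
If $R$ has width at most $n$ and $R\preceq G\approx_n G'$, then
$R\preceq G'$.
\end{lemma}
\begin{proof}
By induction on the depth, equivalent items are above the same items of
$R$. The same classes occur in $G$ and in $G'$, so condition (b) of
Lemma~\ref{lem:char} carries over. The injection of condition (a) uses at
most $n$ items of each class, so it carries over too. \qed
\end{proof}

\begin{lemma}[shrinking]\label{lem:shrink}
Let $m(n)=|E|+nN_n$. If $G\xrightarrow{v}G'$, then there is a forest
$F\preceq G$ of multiplicity at most $m(n)$ such that
$F\xrightarrow{v}F'\approx_n G'$.
\end{lemma}
\begin{proof}
Suppose that $G$ has identical siblings $T_0,\dots,T_{m(n)}$. We show that
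one of them can be deleted, and the lemma follows by induction on the size
of $G$.

Let $H_i(t)$ be the forest that descends from $T_i$ after $t$ steps of the
time unit, and let $H_i'$ be the one that descends from it in $G'$. For
each $e\in E$ that occurs as some $\ex(H_i(t))$, mark one index $i$ for
which this happens with the least $t$. For each $\approx_n$-class, mark $n$
indices $i$ with $H'_i$ in the class, or all of them if there are fewer. At
most $m(n)$ indices are marked, so some index $i$ is not.

For every $t$ there are a marked $j$ and a $t'\leq t$ with
$\ex(H_j(t'))=\ex(H_i(t))$. Hence $\ex(H_j(t))\vdash\ex(H_i(t))$. By
Lemma~\ref{lem:local}, deleting $H_i(t)$ changes no test outside it. Thus
the steps outside $T_i$ form a time unit of $G$ without $T_i$, with the
same input and valuation. Its result is $G'$ without $H'_i$. Since $i$ is
not marked, $n$ of the other forests $H'_j$ are equivalent to $H'_i$. By
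\eqref{eq:absorb}, the result is equivalent to $G'$. \qed
\end{proof}

\subsection{A systematic backward construction}

The algorithm is an instance of the backward search for well-structured
systems \cite{ACJT96}. From a B\"uchi automaton for $\phi$, the subset
construction gives a deterministic automaton $(Q,q_0,\delta,Q_{\rm bad})$
that accepts the bad words. A \emph{state} is a pair
$(q,F)\in Q\times\FF$. Its successors are the pairs $(\delta(q,v),F')$ with
$F\xrightarrow{v}F'$. We let $(q,F)\preceq(q',G)$ if $q=q'$ and
$F\preceq G$.

\begin{definition}\label{def:alg}
Let $B_0$ be the set of minimal states among the $(q,F)$ such that
$q\in Q_{\rm bad}$ and $F$ has multiplicity at most $1$. For
$i=0,1,\dots$, do the following.
\begin{enumerate}
\item Let $n\geq1$ be the least bound on the widths of the forests in
$B_i$.
\item Let $D_i$ be the set of states of multiplicity at most $m(n)$ that
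have a successor above some element of $B_i$.
\item Let $B_{i+1}$ be the set of minimal elements of $B_i\cup D_i$.
\item If $B_{i+1}=B_i$, stop. Reject if $(q_0,P)$ is above an element of
$B_i$, and accept otherwise.
\end{enumerate}
\end{definition}

Each iteration is effective by Lemmas~\ref{lem:eff} and~\ref{lem:char}.

\begin{lemma}\label{lem:alg}
Let $U_i$ be the set of states that reach $Q_{\rm bad}\times\FF$ in at most
$i$ transitions. Then $U_i$ is the upward closure of $B_i$. If $\phi$ is a
safety formula and the algorithm stops, it accepts exactly when $P$
satisfies $\phi$ in the chosen mode.
\end{lemma}
\begin{proof}
Each $U_i$ is upward closed by Lemma~\ref{lem:copy}. Every forest is above
one without identical siblings, which gives the case $i=0$. Clearly
$B_i\cup D_i\subseteq U_{i+1}$. A state of $U_{i+1}\setminus U_i$ has a
successor above an element of $B_i$. By Lemmas~\ref{lem:shrink}
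and~\ref{lem:sat}, that state is above an element of $D_i$.

When the algorithm stops, $U_i$ contains every state that can reach
$Q_{\rm bad}\times\FF$. So it rejects exactly when some finite run of $P$
has a bad trace. Such a run extends to a fair run that violates $\phi$.
Conversely, a violation of a safety formula has a bad prefix. \qed
\end{proof}

\subsection{Termination and complexity}

A sequence $x_0,x_1,\dots$ in a quasi-order is \emph{bad} if
$x_i\not\leq x_j$ whenever $i<j$. We have to bound the bad sequences for
$\preceq$. The usual theorems on tree embedding do not apply, because
condition (b) of Lemma~\ref{lem:char} is an order on finite sets that does
not preserve well-quasi-orders in general \cite{Jan99}. We remove this
condition by describing the complement of an upward closed set with ideals,
in the manner of \cite{FGL09}.

\emph{Types} are given by $X::=0\mid1\mid X+X\mid X\times X\mid\MM(X)$.
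They denote the empty order, the one-point order, disjoint sums, products,
and finite multisets. Multisets are ordered by embedding, as in condition
(a). A \emph{reflection} is a map $f$ such that $f(x)\leq f(y)$ implies
$x\leq y$. It sends bad sequences to bad sequences.

\begin{lemma}\label{lem:smyth}
For every type $X$ there are a type $\hat X$ and a map $r$ from the finite
subsets of $X$ to $\MM(\hat X)$ with the following property. If
$r(S)\leq r(S')$, then every element of $S'$ is above an element of $S$.
\end{lemma}
\begin{proof}
We define $\hat X$ together with a set $\den{k}\subseteq X$ for each
\emph{code} $k\in\hat X$. For $0$, $1$, sums and products, this is done
componentwise. For $X=\MM(Y)$, let $\hat X=\MM(\hat Y)\times\MM(\hat Y)$. A
multiset $x$ is in $\den{(V,W)}$ if each member $y$ of $x$ can be assigned
to a member $k$ of $V$ or of $W$ with $y\in\den{k}$, so that each member of
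$V$ is used at most once. By induction, $k\leq k'$ implies
$\den{k}\subseteq\den{k'}$.

The width of an element is the largest cardinality of a multiset in it. For
$n\geq1$ we define a finite set $K_n(X)$ of codes, again componentwise
except for $\MM$. The set $K_n(\MM(Y))$ consists of the pairs $(V,W)$ over
$K_n(Y)$ in which $W$ is a set and every code occurs fewer than $n$ times
in $V$. We claim:
\begin{quote}
$(*)$ For each $x\in X$ there is $k\in K_n(X)$ such that $x\in\den{k}$ and
every element of $\den{k}$ of width at most $n$ is below $x$.
\end{quote}
Only the case $x=\{y_1,\dots,y_l\}\in\MM(Y)$ needs an argument. Choose a
code $k_i$ for each $y_i$ by induction. Put in $W$ the codes chosen at
least $n$ times, and in $V$ the others, with their multiplicities. Then
$x\in\den{(V,W)}$. Let $x'\in\den{(V,W)}$ have width at most $n$. Its
assignment uses no code more often than that code was chosen. So the
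members of $x'$ can be sent to distinct indices $i$, each member lying in
$\den{k_i}$. By induction each of them is below its $y_i$, and hence
$x'\leq x$.

Now let $n\geq1$ be the least bound on the widths in $S$, and put
\[
r(S)=\{k\in K_n(X)\mid\den{k}\cap S=\emptyset\}.
\]
Suppose that $r(S)\leq r(S')$ and that $x\in S'$ is above no element of
$S$. The code $k$ given by $(*)$ for $x$ is then in $r(S)$. So $k\leq k'$
for some $k'\in r(S')$, and $x\in\den{k}\subseteq\den{k'}$. This
contradicts $\den{k'}\cap S'=\emptyset$. \qed
\end{proof}

Next we rank bad sequences in a type by ordinals, with the standard method
of residuals (see \cite{Sim88}). Let $o(0)=0$, $o(1)=1$ and
$o(\MM(X))=\omega^{\omega^{o(X)}}$. Let $o$ send $+$ and $\times$ to the
natural sum and the natural product. All these ordinals are below
$\varepsilon_0$.

\begin{lemma}\label{lem:res}
For each type $X$ and each $a\in X$ there are a type $X/a$ with
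$o(X/a)<o(X)$ and a reflection from $\{x\in X\mid a\not\leq x\}$ into
$X/a$.
\end{lemma}
\begin{proof}
We use induction on the nesting of $\MM$. For $X=\MM(Y)$, let
$X/\emptyset=0$ and
\[
X/\{a_1,\dots,a_l\}=\MM(Y/a_1)+Y\times X/\{a_2,\dots,a_l\}.
\]
If no member of $x$ is above $a_1$, we map $x$ memberwise into the first
summand. Otherwise we remove one such member $y$. The rest of $x$ is not
above $\{a_2,\dots,a_l\}$, and we pair $y$ with the image of the rest. This
is a reflection. The ordinals below $\omega^{\omega^{o(Y)}}$ include $o(Y)$
and $o(\MM(Y/a_i))$, and they are closed under natural sums and products.
Hence the ordinal decreases.

By distributivity, every type is isomorphic to a sum of products of types
$\MM(Y)$, with the same ordinal and no deeper nesting. For such a product
$X=X_1\times\dots\times X_l$, with $l\geq0$, let $X/a$ be the sum over $i$
of the products in which $X_i$ is replaced by $X_i/a_i$. We map $x$ into
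the summand of the least $i$ with $a_i\not\leq x_i$. Each summand has an
ordinal below $o(X)$. Since $o(X)$ is a power of $\omega$, so has their
sum. For a sum of products, we replace only the summand that contains $a$.
\qed
\end{proof}

\begin{proposition}\label{prop:wqo}
Every bad sequence of states $s_0,\dots,s_{l-1}$ yields ordinals
$\varepsilon_0>\alpha_0>\dots>\alpha_l$, where $\alpha_i$ is a primitive
recursive function of $P$, $Q$ and $s_0,\dots,s_{i-1}$. In particular,
$\preceq$ is a well-quasi-order on $Q\times\FF$ for every finite set $Q$.
\end{proposition}
\begin{proof}
Regard finite sets as sums of copies of $1$, and define
\[
I_0=\Lambda,\qquad Z_j=\MM(I_j)\times\MM(\hat I_j),\qquad
I_{j+1}=\Lambda+\Lambda\times Z_j.
\]
By induction on $j$, items with at most $j$ nested scopes reflect into
$I_j$, and forests of such items reflect into $Z_j$. Indeed, given the
reflection $f$ on items, send a forest to the multiset of the $f$-images of
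its items, paired with the value of $r$ on the set of these images. The
first component gives condition (a) of Lemma~\ref{lem:char}. The second
gives condition (b), by Lemma~\ref{lem:smyth}.

So the states reflect into $X_0=Q\times Z_h$, where $h$ is the depth of
$P$. Let $X_{i+1}=X_i/a_i$, where $a_i$ is the image of $s_i$ in $X_i$. As
the sequence is bad, Lemma~\ref{lem:res} maps the later elements to a bad
sequence in $X_{i+1}$. Take $\alpha_i=o(X_i)$. All the types and maps
involved are defined by structural recursion and bounded search, so they
are primitive recursive. \qed
\end{proof}

Let $\mathsf{F}_{g,\varepsilon_0}$ be the fast-growing function of index
$\varepsilon_0$ with base function $g$. We use two results of Schmitz, for
$g$ strictly increasing and primitive recursive.
\begin{enumerate}
\item[(S1)] Let $n\geq1$ and
$\varepsilon_0>\alpha_0>\dots>\alpha_{l-1}$. If the Cantor normal form of
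each $\alpha_i$, with unary coefficients, has size at most $g^i(n)$, then
$g^l(n)\leq\mathsf{F}_{g,\varepsilon_0}(n)$. This is
\cite[Theorem~3.3 and Eq.~(14)]{Sch14} for the ordinal
$\omega^{\varepsilon_0(n)}$, where $\varepsilon_0(n)$ is the tower of $n+1$
omegas.
\item[(S2)] A problem decidable in time
$\mathsf{F}_{g,\varepsilon_0}(p(n))$, with $p$ primitive recursive, is in
$\Feps$ \cite[Corollary~4.3]{Sch16}.
\end{enumerate}

\begin{proof}[of Theorem~\ref{th:main}, item 1]
If iteration $i$ is not the last one, choose
$s_i\in B_{i+1}\setminus U_i$. For $i<j$ we have
$s_i\in U_{i+1}\subseteq U_j$ and $s_j\notin U_j$, so the sequence is bad.
By Proposition~\ref{prop:wqo} the algorithm stops, and by
Lemma~\ref{lem:alg} it is correct.

Assume that entailment is primitive recursive, and let $N$ be the size of
the input. The numbers $|E|$ and $N_n$, and the sizes of the forests of
given multiplicity, are bounded by iterated exponentials. So there is a
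monotone primitive recursive $p$ such that $p(N+i)$ bounds both the time of
the first $i$ iterations and the size of $\alpha_i$. Let
$g(x)=p(x+1)+x+1$ and $n=p(N)+N$. By induction,
$g^i(n)\geq\max(p(N+i),N+i)$. If the algorithm makes $l$ iterations, we
obtain $l$ ordinals. By (S1), its time is at most
$g^l(n)\leq\mathsf{F}_{g,\varepsilon_0}(n)$, and (S2) applies.

For a bounded formula, it suffices to enumerate the runs of a fixed length
with Lemma~\ref{lem:eff}. \qed
\end{proof}

\subsection{Application to arbitrary formulas}

The same order shows that every violation has a finite witness.

\begin{proof}[of Theorem~\ref{th:main}, item 2]
Take the product of the forests with a B\"uchi automaton for $\neg\phi$. A
\emph{lasso} is a finite run from an initial state to some $(q,F)$,
followed by a non-empty complete run that visits an accepting state and
ends in $(q,G)$ with $F\preceq G$. Lassos can be enumerated by
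Lemma~\ref{lem:eff}.

Given a lasso, Lemma~\ref{lem:copy} lets us repeat its second part forever.
The result is a fair run that violates $\phi$. Conversely, cut a fair
accepting run into complete runs that each visit an accepting state. By
Proposition~\ref{prop:wqo}, the state at some cut point is below the state
at a later one, and this gives a lasso. Hence violation is recursively
enumerable. \qed
\end{proof}

\section{How to store a tree in a process}\label{sec:low}

For the lower bounds we simulate systems that rewrite trees. A process
cannot update a tree in place: when it asks for a node, several identical
nodes may answer, and all of them would be updated. We therefore never
modify a stored tree. We read it once, destroying it, and write a new one.
Several nodes may still answer, but each of them has to justify alone
everything that is read below it.

\subsection{A buffer for trees}

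Fix a finite set $\Gamma$ of labels and a number $k$. A \emph{tree} is a
finite unordered $\Gamma$-labeled tree whose nodes have depth at most $k$.
We write $t\sqsubseteq t'$ if $t$ results from $t'$ by deleting proper
subtrees. The \emph{commands} are $w(j,q)$, $\bar w(j)$, $r(j,q)$ and
$\bar r(j)$, for $0\leq j\leq k$ and $q\in\Gamma$. To \emph{write} a
subtree whose root has depth $j$ and label $q$ is to issue $w(j,q)$, to
write its children in any order, and to issue $\bar w(j)$. \emph{Reading}
is defined in the same way with $r$ and $\bar r$.

\begin{definition}
A \emph{controller} is a finite automaton whose edges are labeled by
commands, with the following property. Along every path from the initial
state $z_0$, the write commands write a sequence of trees and the read
commands read a sequence of trees. The last tree of each sequence may be
unfinished.

A finite or infinite path from $z_0$ is \emph{feasible} if there is an
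injective map from its finished readings to its writings such that a
reading of $t$ is mapped to a writing of some $t'\sqsupseteq t$ that ends
before the reading begins.
\end{definition}

We use one signal for each command $\kappa$ and one for each state $z$ of
the controller. A node of depth $j$ and label $q$ is the process
\begin{align*}
N_{j,q}={}&\loc{\sig{wr}_j,\sig{st}_j,\sig{rd}_j,\sig{ack}_j}\\
&\Bigl(\tell{\sig{wr}_j}\parallel
 {!}\prod_{\kappa}\ \prod_{s\in\{\sig{wr}_j,\sig{st}_j,\sig{rd}_j\}}
 \when{\kappa\wedge s}{R_{s,\kappa}}\Bigr).
\end{align*}
Its three states mean \emph{being written}, \emph{stored} and \emph{being
read}. The reaction $R_{s,\kappa}$ is $\up s$, except in the cases of
Fig.~\ref{fig:node}. A node that does not tell a state signal for the next
instant is \emph{dead} and never reacts again. The definition is by
downward induction on $j$, since there are no commands of depth $k+1$.

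\begin{figure}[t]
\centering
$\begin{array}{|c|c|l|}
\hline
\ s\ &\ \kappa\ &\ R_{s,\kappa}\\ \hline
\ \sig{wr}_j\ &\ w(j+1,q')\ &\ \up\sig{wr}_j\parallel\nxt{N_{j+1,q'}}\ \\
\sig{wr}_j&\bar w(j)&\ \up\sig{st}_j\\
\sig{st}_j&r(j,q)&\ \up\sig{rd}_j+\up\sig{st}_j\\
\sig{rd}_j&\bar r(j+1)&\ \when{\sig{ack}_j}{\up\sig{rd}_j}\\
\sig{rd}_j&\bar r(j)&\ \tell{\sig{ack}_{j-1}}\\ \hline
\end{array}$
\caption{Reactions of the node $N_{j,q}$.}\label{fig:node}
\end{figure}

The controller is the process
\begin{align*}
\mathit{Ctl}=\tell{z_0}&\parallel
{!}\prod_z\when{z}{\sum_{z\xrightarrow{\kappa}z'}
   \bigl(\tell{\kappa}\parallel Y_{\kappa,z'}\bigr)}\\
&\parallel{!}\prod_q\when{w(0,q)}{\nxt{N_{0,q}}},
\end{align*}
where $Y_{\kappa,z'}$ is $\when{\sig{ack}_{-1}}{\up z'}$ if
$\kappa=\bar r(0)$, and $\up z'$ otherwise. In a closed run,
$\mathit{Ctl}$ chooses one edge per instant and tells its command. It stops
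forever at a state without edges, or when $\bar r(0)$ is not acknowledged.
The run \emph{follows} a path if it chooses the edges of the path and
reaches their targets.

\begin{lemma}\label{lem:buffer}
Some closed run of $\mathit{Ctl}$ follows a path if and only if the path is
feasible.
\end{lemma}
\begin{proof}
Consider writing first. A node created by $w(j,q)$ is in state
$\sig{wr}_j$ from the next instant up to the matching $\bar w(j)$. So at
most one node of each depth is being written, and each command $w(j+1,q')$
creates exactly one node, inside the scope of that node. Thus the nodes
reproduce the written trees. Let $t(\nu)$ be the subtree written for the
node $\nu$. The signal $\sig{ack}_j$ of $\nu$ can be told only by the
children of $\nu$.

We claim that, if a node $\nu$ of depth $j$ tells $\sig{ack}_{j-1}$ at the
command $\bar r(j)$ that ends the reading of a subtree $t$, then $\nu$ was
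stored when this reading began and $t\sqsubseteq t(\nu)$. The proof is by
downward induction on $j$. Every $\bar r(j)$ kills all the nodes in state
$\sig{rd}_j$. So $\nu$ left the stored state at the first command $r(j,q)$
of this reading, and its label is $q$. It then survived the command
$\bar r(j+1)$ that ends each child $t_i$ of $t$. At that instant, some
child $\nu_i$ of $\nu$ told $\sig{ack}_j$, and $t_i\sqsubseteq t(\nu_i)$ by
induction. A node dies when it acknowledges, so the $\nu_i$ are distinct.
This proves the claim.

If a run follows the path, each finished reading is acknowledged by a root,
and no root acknowledges twice. By the claim, the path is feasible.

Conversely, take a feasible path, and fix an embedding of each tree read
into the tree assigned to it. At each command $r(j,q)$ of a finished
reading, let exactly the corresponding node choose $\up\sig{rd}_j$. This
node is stored, because its tree has been written and it was not chosen
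before. All the required acknowledgments are then told. During an
unfinished reading, let all nodes stay stored. \qed
\end{proof}

\subsection{Simulation of nested counter systems}

A \emph{nested counter system} \cite{DT16} consists of $\Gamma$, $k$ and
finitely many rules $\rho=(q_0,\dots,q_i)\to(q'_0,\dots,q'_j)$ with
$i,j\leq k$. Let $m=\min(i,j)$. The rule applies to a path from the root
labeled $q_0,\dots,q_i$, and it relabels the nodes of depth $0,\dots,m$ by
$q'_0,\dots,q'_m$. If $i>m$, it deletes the subtree at depth $m+1$ on the
path. If $j>m$, it attaches a new chain $q'_{m+1},\dots,q'_j$ to the node
at depth $m$. Rules are monotone: if $t\to_\rho t'$ and $t\sqsubseteq u$,
then $u\to_\rho u'$ for some $u'\sqsupseteq t'$.

A tree $t_f$ is \emph{coverable} from $t_0$ if some $t\sqsupseteq t_f$ is
reachable from $t_0$. Decker and Thoma proved that coverability is
$\Feps$-complete \cite[Theorem~2]{DT16}.

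\begin{lemma}\label{lem:ncs}
From a nested counter system and trees $t_0,t_f$, one can build in
elementary time a process $\mathit{Ctl}$ with state signals $z_f$ and
$z_\rho$, for each rule $\rho$, such that:
\begin{enumerate}
\item some closed run tells $z_f$ if and only if $t_f$ is coverable from
$t_0$;
\item some closed run tells $z_\rho$ infinitely often if and only if some
computation from $t_0$ applies $\rho$ infinitely often.
\end{enumerate}
\end{lemma}
\begin{proof}
Define regular languages of commands by $K_{k+1}=\emptyset$ and
\[
K_l=\textstyle\bigcup_q\ r(l,q)\,w(l,q)\,K_{l+1}^*\,\bar w(l)\,\bar r(l).
\]
A word of $K_l$ reads a subtree at depth $l$ and writes the same subtree.
With $\rho$ and $m$ as above, a \emph{round} for $\rho$ is a word of
\begin{align*}
&r(0,q_0)\cdots r(i,q_i)\ \ w(0,q'_0)\cdots w(j,q'_j)\\
&\bar r(i)\cdots\bar r(m+1)\ \ \bar w(j)\cdots\bar w(m+1)\\
&K_{m+1}^*\,\bar w(m)\,\bar r(m)\ \cdots\ K_1^*\,\bar w(0)\,\bar r(0).
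\end{align*}
A round reads some $t$ and writes some $t'$ with $t\to_\rho t'$.
Conversely, if $u\to_\rho u'$, then some round writes $u'$ and reads a tree
$t\sqsubseteq u$. This $t$ is $u$ with the deleted subtree, if any, pruned
to the path.

The controller writes $t_0$ and then performs rounds, entering $z_\rho$
exactly at the end of each round for $\rho$. Instead of a further round, it
may read $t_f$ and stop in $z_f$. When the $n$-th reading begins, exactly
$n$ writings have ended. By injectivity and induction on $n$, a feasible
path must map the $n$-th reading to the $n$-th writing. So a feasible path
describes a computation that may lose subtrees between two rules. By
monotonicity, the same rules can be applied without losses, and they reach
larger trees. Conversely, every computation gives a feasible path. Both
items now follow from Lemma~\ref{lem:buffer}. \qed
\end{proof}

The next lemma is the budget argument for lossy counter machines
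\cite{Mayr03}. We include it in the form that we need.

\begin{lemma}\label{lem:rec}
From a two-counter machine $M$, one can build a nested counter system, a
tree $t_0$ and a rule $\rho$ such that $M$ halts from zero counters if and
only if some computation from $t_0$ applies $\rho$ infinitely often.
\end{lemma}
\begin{proof}
We may assume that, before halting, $M$ decrements each counter until its
zero test succeeds. Let $k=2$. The root carries the control state. It has
children $c_1,c_2$, whose leaves labeled $u$ represent the counters, and
leaves labeled $b$, which form a budget. In $t_0$, the root is labeled $g$
and has only the children $c_1,c_2$, both empty. The rules $(g)\to(g,b)$
and $(g)\to(p_0)$ choose a budget and enter the initial state $p_0$ of $M$.
A move from $p$ to $p'$ uses a fresh label $e$:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{increment:}&(p,b)\to(e),&(e,c_i)\to(p',c_i,u);\\
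\text{decrement:}&(p,c_i,u)\to(e,c_i),&(e)\to(p',b);\\
\text{zero branch:}&(p,c_i)\to(e),&(e)\to(p',c_i).
\end{array}
\]
Finally, $\rho$ is $(p_{\rm halt})\to(p_0)$. Both counters are empty
whenever it is applied.

If $M$ halts, a large enough budget lets us repeat its computation forever.
Conversely, no move increases the total number of leaves $b$ and $u$, and a
zero branch taken on a non-empty counter decreases it. So there are
finitely many such wrong moves. If $\rho$ is applied infinitely often, some
passage from $p_0$ to $p_{\rm halt}$ contains none of them, and $M$ halts.
\qed
\end{proof}

\subsection{Application to formulas and equivalences}

It remains to make the simulation visible to an arbitrary formula. A
\emph{monitor} is a finite deterministic machine that, in state $y$,
outputs a valuation $v_y\in\Sigma$, checks a signal $\sig{hit}$, and moves
to $y^+$ if it holds and to $y^-$ otherwise. It is implemented by
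\begin{align*}
\mathit{Mon}=\tell{y_0}\parallel{!}\prod_y\kw{when}\;y\;\kw{do}\;
\bigl(&\tell{\textstyle\bigwedge v_y}\parallel\when{\sig{hit}}{\up y^+}\\
&\parallel\unl{\sig{hit}}{\tell{y^-}}\bigr).
\end{align*}

\begin{lemma}\label{lem:mon}
Let $L\subseteq\Sigma^\omega$ be $\omega$-regular and not topologically
closed. There is a monitor whose output is in $L$ if and only if
$\sig{hit}$ holds at some instant.
\end{lemma}
\begin{proof}
The closure of $L$ minus $L$ is $\omega$-regular and non-empty, so it
contains an ultimately periodic word $\pi$. Each prefix $u$ of $\pi$ has a
non-empty residual $\{\pi'\mid u\pi'\in L\}$. There are finitely many
residuals, and we choose an ultimately periodic word in each non-empty one.
The monitor outputs $\pi$ and keeps track of the residual. After the first
$\sig{hit}$, it outputs the word chosen for the current residual. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}, item 3]
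In both cases, $P$ has the form
\[
\loc{\vec s}(\mathit{Ctl}\parallel\mathit{Mon}\parallel\mathit{Link}
\parallel\mathit{Sink}),\qquad
\mathit{Sink}={!}\,\when{\mathit{false}}{{!}\,\tell{\mathit{false}}},
\]
where $\vec s$ lists all the free signals of the construction. The atoms of
$\phi$ are jointly consistent, so the store of a closed run is always
consistent. Hence $\mathit{Sink}$ does nothing, $\mathit{Ctl}$ behaves as
in Lemma~\ref{lem:ncs}, and the trace is the output of the monitor.

Let $\phi$ be an unbounded safety formula. Then $L(\phi)$ is closed. Its
complement is not closed, since otherwise $\phi$ would be bounded by
compactness. Take the monitor for the complement, and let
$\mathit{Link}={!}\,\when{z_f}{\tell{\sig{hit}}}$. Then $P\models_0\phi$ if
and only if no closed run tells $z_f$, that is, if and only if $t_f$ is not
coverable. The class $\Feps$ is closed under complement, so the problem is
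$\Feps$-hard.

Now let $\phi$ not be a safety formula, so that $L(\phi)$ is not closed.
Take the monitor for $L(\phi)$, the system of Lemma~\ref{lem:rec}, and
\[
\mathit{Link}={!}{\star}\,\unl{z_\rho}{\tell{\sig{hit}}}.
\]
In a fair run this check is started at arbitrarily late instants. So a fair
run without $\sig{hit}$ tells $z_\rho$ infinitely often. Conversely, if a
run of $\mathit{Ctl}$ tells $z_\rho$ infinitely often, each check can be
postponed to an instant with $z_\rho$. Hence $P\models_0\phi$ if and only
if $M$ does not halt.

Finally, let $\phi$ be upward closed. We show that $P\models_0\phi$ implies
$P\models\phi$; the converse is trivial. Consider a fair open run. All its
guards are local signals or $\mathit{false}$. So, as long as its outputs
are consistent, its steps also form a closed run, whose valuations are
contained in those of the open run. From the first inconsistent output on,
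$\mathit{Sink}$ makes every output $\mathit{false}$, and all the atoms
hold. In either case the trace is pointwise above the trace of a fair
closed run, and so it is in $L(\phi)$. \qed
\end{proof}

Two processes are \emph{output equivalent} if their fair closed runs have
the same output sequences, up to logical equivalence. They are
\emph{sp-equivalent} if their fair open runs do. They are
\emph{input-output equivalent} if they have the same output sequences for
each input sequence \cite{NPV02a}. Sp-equivalence is decidable for locally
independent processes \cite{Val05}.

\begin{theorem}\label{th:equiv}
Output equivalence, input-output equivalence and sp-equivalence of \ntcc{}
processes are undecidable, even without $\star$.
\end{theorem}
\begin{proof}
A one-counter net is a finite automaton whose edges carry a letter and add
$-1$, $0$ or $1$ to a counter that must stay non-negative. Inclusion of the
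sets of finite traces of two such nets is undecidable \cite{HMT13}. Nets
are closed under union, so equality is undecidable too. We may assume that
counters start at $0$, by keeping the initial credit in the control state.

Given a net, take $k=0$ and $\Gamma=\{u,d\}$. Replace an edge that adds
$1$, $-1$ or $0$ by the two commands $w(0,u)\,\bar w(0)$,
$r(0,u)\,\bar r(0)$ or $w(0,d)\,\bar w(0)$, respectively. Let the target
state remember the letter of the edge. From each state of the net, also add
an edge $w(0,d)$ to a state without edges. A path is feasible exactly when
the counter stays non-negative.

Take a global signal $o_b$ for each letter $b$, and one more signal $o_\#$.
Let $z$ range over the states that remember a letter $b(z)$. Compose
$\mathit{Ctl}$ and $\mathit{Sink}$ with
\begin{align*}
\tell{o_\#}&\parallel
{!}\prod_z\when{z}{(\tell{\sig{busy}}\parallel\up o_{b(z)})}\\
&\parallel{!}\,\unl{\sig{busy}}{\tell{o_\#}},
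\end{align*}
and make all the other signals local. By Lemma~\ref{lem:buffer}, the closed
output sequences correspond to the finite and infinite traces
$b_1b_2\cdots$ of the net: the output is $o_{b_n}$ at instant $2n+1$ and
$o_\#$ at every other instant. By K\"onig's lemma, the finite traces
determine the infinite ones. So two nets have the same traces if and only
if their processes are output equivalent.

Under inputs $(c_n)$, the output sequences are obtained from the closed
ones $(d_n)$: they are $c_n\wedge d_n$ up to the first inconsistent term,
and $\mathit{false}$ afterwards. For these processes, output equivalence
therefore implies input-output equivalence, which implies sp-equivalence.
Finally, the closed output sequences are exactly the open ones in which
every term is one of the signals $o_b$ or $o_\#$. So sp-equivalence implies
output equivalence. \qed
\end{proof}

\section{How to handle a monotonic store}\label{sec:tccp}

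We now turn to \tccp{} \cite{BGM00}, the language considered in
\cite{CTV13}. Its agents are
\begin{align*}
A::={}&\kw{skip}\mid\tell{c}\mid A\parallel A\mid\exists x\,A\mid
\textstyle\sum_i\kw{ask}(c_i)\to A_i\\
&\mid\kw{now}\;c\;\kw{then}\;A\;\kw{else}\;A\mid p(\vec x).
\end{align*}
A program consists of an initial agent and finitely many declarations
$p(\vec x)\mathrel{:\!-}A$, where the free variables of $A$ are among
$\vec x$. We take the hidden variables to be pairwise distinct, and
distinct from the parameters and the global variables.

We use forests again. A time unit first resolves $\parallel$ and $\exists$
as in Section~\ref{sec:sem}, deletes $\kw{skip}$, and replaces each
$\kw{now}$ by the branch that its test selects, until no such leaves
remain. Then all the leaves act at once. A tell becomes $[c]$, a choice
with an enabled guard becomes one of its enabled branches, and a call
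becomes the body of one of its declarations. All the tests, including those
that give the valuation, use the store at the beginning of the time unit.
Nothing is erased, and each input entails the previous one. The relations
$\models_0$ and $\models$ are defined as before, over all infinite runs.

We say that $p$ is \emph{strictly above} $p'$ if the call graph has a path
from $p$ to $p'$ but none from $p'$ to $p$. A call to $p'$ in a body of $p$
is \emph{recursive} if $p$ is not strictly above $p'$.

\begin{definition}
A program is \emph{confined} if no recursive call has an argument that is
hidden in the body where the call occurs.
\end{definition}

Confined recursion can express replication. It may create unboundedly many
agents and local variables, and both $\kw{now}$ and choices may inspect
these variables. The guiding example of \cite{CTV13} is confined. Programs
that pass the tail of a stream to a recursive call are not.

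Fix a confined program. By induction on the unfolding of calls, every
argument of a call to $p$ is global, or hidden in the initial agent, or
hidden in a procedure strictly above $p$. Hence unfolding captures no
variable, and the leaves range over a finite set $\Lambda$.

Order the $h$ hidden variables linearly. Those of the initial agent come
first, those of $p$ precede those of $p'$ when $p$ is strictly above $p'$,
and outer binders of an agent precede inner ones. Call a forest over
$\Lambda$ \emph{admissible} if its free variables are global and each
variable free in a scope $x\langle F\rangle$ is global or precedes $x$. A
scope has this property when it is created, by the previous paragraph, and
it never gains free variables. So reachable forests are admissible.

\emph{Lifting} replaces $x\langle F,T\rangle$ by $x\langle F\rangle,T$ when
$x$ is not free in $T$. It changes no reference to a scope, so it preserves
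tests and traces. It also preserves admissibility. Repeated lifting ends in
a \emph{normal} forest, in which $x$ is free in every item of a scope
$x\langle F\rangle$. The variables of nested scopes then increase, so at
most $h$ scopes are nested.

Let $E$ be the finite set of exports of the forests over $\Lambda$ with at
most $h$ nested scopes. Lifting inside a subforest preserves its export up
to equivalence. Thus the export of every subforest of an admissible forest
is equivalent to a member of $E$.

\begin{lemma}[cutoff]\label{lem:cut}
If an admissible forest has more than $|E|$ identical siblings, deleting
one of them does not change its set of traces under any input sequence.
\end{lemma}
\begin{proof}
Given a run of the smaller forest, let the additional item make the same
choices as one of its identical siblings. The two always have equal
exports. By Lemma~\ref{lem:local}, this is a run with the same trace.

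Given a run of the larger forest, let $H_i(t)$ descend from the $i$-th
sibling at instant $t$. For each $e\in E$ that is equivalent to some
$\ex(H_i(t))$, mark one index $i$ for which this happens with the least
$t$. Some index $i$ is not marked. Nothing is erased, so exports grow along
the \emph{whole} run. Hence, at every instant $t$, some marked $j$
satisfies $\ex(H_j(t))\vdash\ex(H_i(t))$. By Lemma~\ref{lem:local},
deleting the $i$-th sibling leaves a run with the same trace. \qed
\end{proof}

\begin{theorem}\label{th:tccp}
Given a confined \tccp{} program and a formula $\phi$, one can compute, for
each mode, a finite transition system with the same traces as the program.
Hence $\models_0$ and $\models$ are decidable for confined programs and all
the formulas of Section~\ref{sec:logic}.
\end{theorem}
\begin{proof}
We first reduce the inputs to a finite set. Consider a test of $g$ in an
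admissible forest, which we may take to be normal. Let $x_1,\dots,x_l$ be
the enclosing scopes. Let $e_0,\dots,e_l\in E$ be the exports of the items
that lie beside the path to the test, level by level. As in
Lemma~\ref{lem:local}, the test succeeds under input $c$ exactly when
\[
c\vdash\forall x_1\dots\forall x_l\,(e_0\wedge\dots\wedge e_l\to g).
\]
Here $g$ is a guard in $\Lambda$ or an atom of $\phi$, so these formulas
lie in a finite computable set $\Theta$. Replace each input by the
conjunction of the members of $\Theta$ that it entails. This preserves all
the tests and the monotonicity of the inputs.

The states of the finite system are the pairs $(c,F)$, where $c$ is a
conjunction of members of $\Theta$ and $F$ is a normal admissible forest of
multiplicity at most $|E|$. In the closed mode, $c$ is always
$\mathit{true}$. A transition performs a time unit with input $c$ and
normalizes the result. It then deletes surplus identical siblings and
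chooses the next input $c'\vdash c$. Lifting and deletion preserve traces,
by Lemma~\ref{lem:cut}. By induction on the length, the finite system and
the program have the same finite traces. With finitely many inputs, both
are finitely branching. By K\"onig's lemma, they also have the same
infinite traces. It remains to model check the finite system. \qed
\end{proof}

\section{Conclusions and Future Work}

In this paper, we have shown that safety formulas can be verified exactly
for all \ntcc{} processes. For closed runs and jointly consistent atoms, no
other formula can. For confined \tccp{} programs, all hiding-free formulas
can be verified. The difference lies in how long the store lasts. The
marking argument applies to one time unit in Lemma~\ref{lem:shrink}, and to
a whole run in Lemma~\ref{lem:cut}.

The closest earlier result is that of Valencia \cite{Val05}. It covers
locally independent processes and formulas with restricted negation, which
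may contain eventualities and hiding. Theorems~\ref{th:main}
and~\ref{th:equiv} show that local independence cannot simply be dropped,
either for $\Diamond a$ or for sp-equivalence, while it is not needed for
hiding-free safety formulas. For deterministic timed languages, Nielsen,
Palamidessi and Valencia \cite{NPV02b} proved that equivalence is decidable
with replication and undecidable with parametric recursion. Our lower
bounds use replication alone, together with non-determinism.

Several of our tools come from the theory of infinite-state systems.
Well-quasi-orders on nested scopes were used for calculi with channels in
\cite{BGZ03,Mey08}. The imitation of one process by another is the copycat
argument of parameterized verification \cite{EGM13}. Broadcast protocols
also have decidable safety and undecidable liveness \cite{EFM99}. Nested
counter systems, and lossy copying by a depth-first traversal, are taken
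from \cite{DT16}. Their extension with resets is classified at each depth
in \cite{BS26}, and they are applied to networks with tree topologies in
\cite{DMS26}. Two features of \ntcc{} required new arguments. Negative
tests force us to use duplication in place of embedding, and the lack of
any step that singles out one agent forces the buffer of
Lemma~\ref{lem:buffer}.

Three questions remain. We have not treated specifications that contain
hiding. Our lower bounds do not cover jointly inconsistent atoms, nor, in
the open mode, formulas that are not upward closed. Finally, it would be
useful to find a class of \tccp{} programs with streams to which the
duplication order applies.

\end{document}
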